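# Worst-Case Bandwidth Limits for Thermodynamic Control with Quantum Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal schemes for work extraction and state formation with quantum feedback transmit a quantum register as large as the controller's memory. We ask what remains when the link carries only a fraction $q>0$ of the memory's qubits, with unlimited classical feedback and collective processing of many copies. We show that, in the worst case, little can be gained over time sharing, even for a fixed system with a trivial Hamiltonian. For every prime $d-1\equiv1\pmod 4$, we give explicit states of a $d$-level system and a spin whose work of formation and extractable work both equal $k_BT\ln d$ under unrestricted feedback. In the limit of many copies and large spin, and at any fixed error below one, the narrow link raises the former and lowers the latter by at least $(1-q)k_BT\ln(d/4)$ per copy. This irreversibility is within four bits of the largest possible. If the link is consumed, forming these states at the unrestricted optimum also costs the controller work proportional to its number of memory qubits. Finally, we construct states worth almost the entire work capacity of a classical or quantum system whose extraction rate, at vanishing error, is arbitrarily close to that of time sharing.

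---

***Introduction***—Maxwell's demon turns knowledge about a system into work by feeding that knowledge back [1,2]. Ji, Gour, and Wilde [3] determined the limits of this process when both the demon's memory and its feedback are quantum. For a state $\rho_{SM}$ of a system $S$ and a memory $M$, they found the exact single-shot extractable work and work of formation. They also showed that the two agree for many copies:

$$
\lim_{n\to\infty}\tfrac1nW^\varepsilon_{\rm extr}(\rho^{\otimes n})=\lim_{n\to\infty}\tfrac1nW^\varepsilon_{\rm form}(\rho^{\otimes n})=\beta^{-1}I(\rho).\tag{1}
$$

Here $\varepsilon\in(0,1)$ is the error, $\beta$ the inverse temperature, $\gamma_S$ the Gibbs state, and $I(\rho)\equiv D(\rho_{SM}\|\gamma_S\otimes\rho_M)$. Coherent feedback is needed to reach this value. In their example, it yields $\beta^{-1}\ln2$, while classical feedback yields at most $\beta^{-1}\ln(4/3)$.

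The schemes attaining Eq. (1) use a quantum link as large as the memory, however small the system is. There are reasons to hope for better. A $d$-level system with a trivial Hamiltonian is worth at most $2\beta^{-1}\ln d$, and any joint state can be written into it through a $d$-level link. Moreover, classical side information can be compressed, with small loss, to a size that depends only on the system and the accuracy [4].

In this paper, we address the following question: how far can the quantum link be narrowed, and at what price in work? One option is *time sharing*, which spends the link on some copies and treats the others trivially. We show that no scheme improves substantially on it in the worst case (Theorem 2). Our lower bounds allow unlimited classical feedback and arbitrary collective operations, and they persist without entanglement between system and memory (Corollary 3). They also show that the bounds of Ref. [3] on the work consumed by the system and by the memory can be far from simultaneously attainable (Theorem 4). For extraction, time sharing can be optimal to any prescribed accuracy, with almost the whole work capacity of the system at stake (Theorem 5).

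The closest earlier work concerns dimension bounds for the quantum information bottleneck [5]. Wolff *et al.* [6] and Song and Zong [7] recently showed that quantum side information can be incompressible. In Ref. [7], the system is a single bit, and any fixed fractional reduction of the memory's dimension loses a constant amount of mutual information. Our systems are larger than a bit, but they too are independent of the memory size. In return, the loss can be nearly total, and we obtain the whole many-copy trade-off with free classical communication. We also treat formation, which is not a compression problem: there the link must be far larger than the system it writes to. Large losses under purely classical feedback follow from locking and from the properties of generic entangled states [8,9]. Theorem 5 extends locking to every quantum transmission rate.

Our methods build on three earlier ideas. The proof of Theorem 2 uses quantum expanders as entanglement tests [10] and expands a collision entropy over subsets, as in entanglement sampling [11]. The proof of Theorem 5 adapts the design-and-advice argument of Nisan and Wigderson and of Trevisan [12,13] to incompatible measurements.

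***Framework***—We use the model of Ref. [3] and keep track of the size of the link. All registers are finite dimensional. Systems and batteries have trivial Hamiltonians, so their Gibbs states are maximally mixed states, denoted by $\pi$. A feedback scheme is a channel

$$
\mathcal N_{SM\to S'M'}=\mathcal F_{SB\to S'}\circ\mathcal E_{M\to BM'}\tag{2}
$$

whose control operation obeys Kelvin's principle,

$$
\mathcal F_{SB\to S'}[\pi_S\otimes(\cdot)_B]=\pi_{S'}\operatorname{Tr}[\cdot].\tag{3}
$$

We say that the scheme has *width* $K$ if its link is $B=XL$, where $X$ is classical and of any size, and $|L|\le K$. Composing two schemes gives a scheme whose width is the product of the two widths.

Work is exchanged with a battery on the system's side. It starts in $|0\rangle_{S_0}$ and should end in $|0\rangle_{S_1}$, and the work consumed is $\beta^{-1}\ln(|S_0|/|S_1|)$. The error is the trace distance of the joint output from the ideal one. Let $W^{\varepsilon,K}_{\rm extr}(\rho)$ and $W^{\varepsilon,K}_{\rm form}(\rho)$ be the optimal extractable work and work of formation at error $\varepsilon$ and width $K$. The latter is $+\infty$ if no scheme exists. When the link carries a fraction $q$ of the memory's qubits, we set $K=\lfloor|M|^{qn}\rfloor$ and define

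$$
\begin{aligned}
w_{\rm extr}(q)&:=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\tfrac1nW^{\varepsilon,K}_{\rm extr}(\rho^{\otimes n}),\\
w_{\rm form}(q)&:=\lim_{\varepsilon\to0}\liminf_{n\to\infty}\tfrac1nW^{\varepsilon,K}_{\rm form}(\rho^{\otimes n}).
\end{aligned}\tag{4}
$$

Time sharing gives the following benchmarks (Appendix B).

**Proposition 1.** *For every state $\rho_{SM}$ with $|M|\ge2$ and every $q\in[0,1]$,*

$$
\beta w_{\rm extr}(q)\ge qI(\rho),\qquad
\beta w_{\rm form}\!\left(q+\tfrac{\ln|S|}{\ln|M|}\right)\le qI(\rho)+2(1-q)\ln|S|.\tag{5}
$$

*If $S$ is classical, then also $\beta w_{\rm form}(q)\le qI(\rho)+(1-q)\ln|S|$.*

Thus, for fixed $S$ and $q>0$ and a growing memory, the irreversibility $\beta(w_{\rm form}-w_{\rm extr})$ is at most $2(1-q)\ln|S|+o(1)$. For a classical system, it is at most $(1-q)\ln|S|$.

All our examples have the form $\rho_{SM}=P/\operatorname{Tr}P$, where $P$ is a projector with $\operatorname{Tr}_SP\propto\mathbb 1_M$. The single-shot theorems of Ref. [3] then give, with an unrestricted link,

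$$
\beta W^0_{\rm extr}(\rho)=\beta W^0_{\rm form}(\rho)=I(\rho)=\ln\frac{|S||M|}{\operatorname{Tr}P}.\tag{6}
$$

Any irreversibility we find is therefore due to the link alone.

***Formation and extraction through a narrow link***—Let $p\equiv1\pmod4$ be prime and $d=p+1$. Let the memory be a spin of dimension $N\ge d/4$, and let $U_1,\dots,U_d$ be the Lubotzky–Phillips–Sarnak rotations of this spin (Appendix A). Consider the state

$$
\rho_{SM}=\frac1{dN}\sum_{s,s'=1}^d|s\rangle\langle s'|_S\otimes U_sU_{s'}^\dagger.\tag{7}
$$

It arises when a system in uniform superposition controls the rotation of a maximally mixed spin. The operator $P=N\rho$ is a projector of rank $N$ with $\operatorname{Tr}_SP=\mathbb 1$, so the value in Eq. (6) is $\ln d$ for every $N$. Our first main result bounds both tasks at every width.

**Theorem 2.** *For the state in Eq. (7), all integers $n,K\ge1$, and $\varepsilon\in[0,1)$,*

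$$
\beta W^{\varepsilon,K}_{\rm extr}(\rho^{\otimes n})\le n\Big[\ln d-(1-\tilde q)\ln\frac d4\Big]+2\ln\frac1{1-\varepsilon},\tag{8}
$$

$$
\beta W^{\varepsilon,K}_{\rm form}(\rho^{\otimes n})\ge n\Big[\ln d+(1-\tilde q)\ln\frac d4\Big]-2\ln\frac1{1-\varepsilon},\tag{9}
$$

*where $\tilde q:=\ln(2^nK)/(n\ln N)$. For $n=1$, the two brackets may also be replaced by $\ln(4+dK/N)$ and $2\ln d-\ln(4+dK/N)$, respectively.*

The proof is in the Supplemental Material (SM), Sec. II. If the memory has $m$ qubits and the link carries $k$ qubits per copy, then $\tilde q=(k+1)/m$. Attaining either limit in Eq. (1) therefore requires at least $m-1$ qubits per copy, already for a six-level system. As $N\to\infty$, the irreversibility is at least $2(1-q)\ln(d/4)$, which is within $4\ln2$ of the upper bound for all states.

For a single copy, the loss is more abrupt. Withholding $\log_2d$ qubits of an arbitrarily large memory reduces the zero-error extractable work to at most $\beta^{-1}\ln5$.

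These effects do not rely on entanglement between the system and the memory. Let $\hat\sigma_c$ be the $d^2$ Weyl operators on a $d$-level register $\tilde S$, and define

$$
\hat\rho_{C\hat M}:=\frac1{d^2}\sum_c|c\rangle\langle c|_C\otimes\hat\sigma_c\,\rho_{\tilde SM}\,\hat\sigma_c^\dagger.\tag{10}
$$

Here the system $C$ is classical and the memory is $\hat M=\tilde SM$.

**Corollary 3.** *For the state $\hat\rho$, the value in Eq. (6) is $\ln d$, and Eqs. (8) and (9) hold with $\tilde q=\ln[(2d)^nK]/(n\ln N)$.*

As $N\to\infty$, its irreversibility is at least $(1-q)\ln(|C|/16)$. This is within $4\ln2$ of the largest possible value for a classical system. The proof is in Appendix B.

***Work consumed by the controller***—To establish consistency with the ordinary second law, Ref. [3] adds its bound on the system's work to the bound $W_{\rm mem}\ge\Delta F_{\rm mem}$ for the memory. When the state in Eq. (7) is formed from equilibrium and the memory has a trivial Hamiltonian, $\Delta F_{\rm mem}=0$. We show that the two bounds cannot be approached together.

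Let the link $B$ now have any dimension and any Hamiltonian, with Gibbs state $\gamma_B$. The controller prepares $BM^n$ by a Gibbs-preserving channel, relative to $\gamma_B\otimes\pi_{M^n}$, and draws work $W_{\rm mem}$ from a battery of its own. As in Eq. (2), the control operation consumes the link. It draws work $W_{\rm sys}$, and the error refers to the joint output including both batteries.

**Theorem 4.** *If such a process forms $n$ copies of the state in Eq. (7) with error $\varepsilon<1$, then $\beta W_{\rm sys}$ is at least the right-hand side of Eq. (9) with*

$$
\tilde q=\frac{\beta W_{\rm mem}+n\ln2}{2n\ln N}.\tag{11}
$$

*In particular, at fixed $\varepsilon$, if $\beta W_{\rm sys}\le n\ln d+o(n)$, then $\beta W_{\rm mem}\ge n(2\ln N-\ln2)-o(n)$.*

The last bound is tight to one bit per copy, since the scheme of Ref. [3] prepares a maximally entangled state of link and memory at cost $2\beta^{-1}\ln N$. For a fixed system, saturating the generalized second law can thus force an arbitrarily large expenditure in the controller.

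***Locking almost all of the work***—The work capacity of a system, meaning the largest value of $I(\rho)$, is $\ln|S|$ if the system is classical and $2\ln|S|$ otherwise. The states above are worth half of this capacity, and Eq. (8) exceeds the time-sharing rate by a constant. Our second main result removes both limitations for extraction with vanishing error.

**Theorem 5.** *For every $\delta\in(0,1)$ and even $t\ge2$, there is an integer $\ell=O\big(\sqrt t\ln(t/\delta)+\ln^2(t/\delta)\big)$ with the following property. A classical system of $t+\ell$ bits has explicit states, with arbitrarily large memories, for which the value in Eq. (6) is $t\ln2$ and*

$$
qt\ln2\le\beta w_{\rm extr}(q)\le qt\ln2+\delta\qquad\forall q\in[0,1].\tag{12}
$$

*The same holds for a quantum system of $t/2+\ell$ qubits.*

For fixed $\delta$ and large $t$, unrestricted feedback extracts a fraction $1-o(1)$ of the work capacity. By contrast, any prescribed number of qubits per copy, together with unlimited classical feedback, extracts less than $2\beta^{-1}\delta$ once the memory is large enough. The states are constructed in Appendix C, and the proof is in SM, Sec. III.

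***Example***—Take $p=101$ in Eq. (7), with a memory of $1000$ qubits, and measure work in units of $\beta^{-1}\ln2$. With an unrestricted link, formation and extraction both have the value $\log_2102\approx6.67$. With $99$ qubits per copy, Theorem 2 and Proposition 1 place the extraction rate between $0.66$ and $2.47$ and the formation rate between $10.87$ and $12.73$. For a single copy at zero error, even a link of $993$ qubits extracts at most $2.27$, and formation through it costs at least $11.08$.

***Discussion***—The link in the optimal schemes of Ref. [3] cannot, in general, be shortened by more than one qubit per copy. Below that size, the worst-case loss is essentially linear in the missing fraction of the memory. The conditional free energy does not reveal this requirement, since the states in Eq. (7) have the same value for every $N$.

Three questions remain open. First, we have not determined the additive constant in the worst-case irreversibility. Second, we do not know whether time sharing is also nearly optimal for formation, in the worst case, among states worth a vanishing fraction of the work capacity. Third, Theorem 2 holds at every error below one, whereas the upper bound in Eq. (12) is proved only for vanishing error.

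## Appendices

***Appendix A: Spin expanders***—For a prime $p\equiv1\pmod4$, exactly $d=p+1$ integer quaternions have norm $p$ and positive odd real part. After normalization, they are elements of $SU(2)$ and so define rotations of the sphere. Lubotzky, Phillips, and Sarnak [14] proved that averaging over these rotations has operator norm at most $2\sqrt p/(p+1)$ on the square-integrable functions of mean zero. Equivalently, this bound holds in every representation of integer spin at least one.

Let $U_s$ be the images of these elements in the $N$-dimensional irreducible representation of $SU(2)$. Following Ref. [15], define the quantum expander

$$
\mathcal T[O]:=\frac1d\sum_sU_s^\dagger OU_s.\tag{13}
$$

Under conjugation, the operators on $\mathbb C^N$ decompose into spins $0,1,\dots,N-1$, and spin zero is spanned by the identity. Hence $\mathcal T$ fixes the identity, preserves the traceless operators, and satisfies

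$$
\|\mathcal T[O]\|_2^2\le\frac{4p}{(p+1)^2}\|O\|_2^2\le\frac4d\|O\|_2^2\qquad\text{whenever }\operatorname{Tr}O=0.\tag{14}
$$

***Appendix B: Time sharing and classical systems***—To prove Proposition 1, apply the optimal schemes of Ref. [3] (its Appendices C and D) to $\lfloor qn\rfloor$ copies. They have width $|M|^{\lfloor qn\rfloor}$ and attain Eq. (1). For extraction, discard the other copies.

For formation, prepare each remaining copy between the memory and an additional $|S|$-level link. The control operation reads a battery of dimension $|S|^2$, applies the corresponding Weyl operator to the link, and outputs the link as the system. A battery in $|0\rangle$ selects the identity, while a thermal battery depolarizes the link completely. Thus Eq. (3) holds, and the cost is $2\beta^{-1}\ln|S|$. If $S$ is classical, a classical link and the $|S|$ cyclic shifts suffice.

To prove Corollary 3, we interconvert $\rho$ and $\hat\rho$ at zero work and width $d$.

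- From $\rho$ to $\hat\rho$: the controller prepares a maximally entangled state on $L\tilde S$ and sends $L$. The control operation measures $SL$ in the Bell basis and outputs the result $c$. By the teleportation identity, the final state is $\hat\rho$. On the input $\pi_S\otimes\omega_L$, the result is uniform for every $\omega$, so Eq. (3) holds.
- From $\hat\rho$ to $\rho$: the controller sends $\tilde S$. The control operation applies $\hat\sigma_c^\dagger$ to it and discards $C$, as in the example of Ref. [3]. A uniform $c$ depolarizes the link, so Eq. (3) holds.

Composing with these conversions turns a width-$K$ scheme for $\hat\rho^{\otimes n}$ into a width-$d^nK$ scheme for $\rho^{\otimes n}$ with the same work and error. The corollary now follows from Theorem 2.

***Appendix C: States for Theorem 5***—Take the six rotations for $p=5$ together with two copies of the identity, and let $U_w$ range over the $8^r$ words of length $r$ in these eight unitaries. By Eq. (14), averaging over conjugation by $U_w$ contracts traceless operators by at least the factor $[(2\sqrt5+2)/8]^r\le\mu:=0.81^r$. On a register of dimension $D=2N$, define the traceless Hermitian unitaries

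$$
V_k:=i^{e}|0\rangle\langle1|\otimes U_w+i^{-e}|1\rangle\langle0|\otimes U_w^\dagger.\tag{15}
$$

The *key* $k=(w,e)$, with $e\in\{0,1\}$, is a string of $h=3r+1$ bits. We choose the least $r$ such that $t\mu\le\delta/4$.

The memory will consist of $t$ such registers, each storing one bit. Independent keys would make the system too large, so we derive the keys from a short seed by means of a design [12]. Let $p'$ be the least prime that is at least $\max\{h,\sqrt t\}$. Choose $t$ distinct affine functions on $\mathbb F_{p'}$, and let $\Gamma_1,\dots,\Gamma_t$ be their graphs over a fixed set of $h$ arguments. These are $h$-element subsets of a set of $\ell=hp'$ points, and any two share at most one point. Bertrand's postulate gives the stated size of $\ell$.

The system holds a seed $y\in\{0,1\}^\ell$ and data $b\in\{0,1\}^t$, and the state is

$$
\rho_{SM}:=\frac1{2^{\ell+t}}\sum_{y,b}|y,b\rangle\langle y,b|_S\otimes\bigotimes_{j=1}^t\frac{\mathbb 1+(-1)^{b_j}V_{y|\Gamma_j}}{D},\tag{16}
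$$

where $y|\Gamma_j$ is the restriction of $y$ to $\Gamma_j$. This state is proportional to a projector $P$ with $\operatorname{Tr}_SP=2^\ell\mathbb 1$, so the value in Eq. (6) is $t\ln2$.

The quantum version is obtained from Eq. (16) by a scheme of width $2^{t/2}$ and zero work. The controller prepares $t/2$ Bell pairs and sends one half of each. The control operation applies the Pauli operator labeled by $b$ to these halves, outputs them together with $y$, and discards $b$. A uniform $b$ depolarizes the link, so Eq. (3) holds. The resulting state is proportional to a projector whose partial trace over the system is $2^{\ell-t/2}\mathbb 1$. Its value in Eq. (6) is again $t\ln2$.

# Supplemental Material

## I. Singlet fractions

For a subnormalized state $\chi_{AB}$, define the singlet fraction

$$
f(A|B):=\frac1{|A|}\max\{\operatorname{Tr}[\chi Y]:Y_{AB}\ge0,\ \operatorname{Tr}_AY\le\mathbb 1_B\}.\tag{S1}
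$$

By Choi duality, this is the largest overlap with a maximally entangled state that can be reached by a channel on $B$ [16]. Directly from Eq. (S1), for every subnormalized state $\sigma_B$,

$$
\chi_{AB}\le\lambda\,\mathbb 1_A\otimes\sigma_B\quad\Longrightarrow\quad f(A|B)\le\lambda/|A|.\tag{S2}
$$

Suppose that $B=XL$ with $X$ classical and $|L|\le K$. Each block $\chi_x$ satisfies $\chi_x\le\operatorname{Tr}[\chi_x]\mathbb 1_{AL}$, so Eq. (S2) gives

$$
f(A|XL)\le K/|A|.\tag{S3}
$$

Let $\mathcal C$ be the completely positive map with Choi operator $\chi=\sum_{ij}|i\rangle\langle j|\otimes\mathcal C[|i\rangle\langle j|]$, and let $C_\alpha$ be its Kraus operators. Set $\xi:=\mathcal C[\mathbb 1]=\chi_B$, with inverses taken on its support, and define

$$
Q(O):=\big\|\xi^{-1/4}\mathcal C[O]\xi^{-1/4}\big\|_2^2,\qquad G_{\alpha\alpha'}:=C_\alpha^\dagger\xi^{-1/2}C_{\alpha'}.\tag{S4}
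$$

For a superoperator $\mathcal A$, write $\mathbb E[\mathcal A]:=\sum_{\alpha,\alpha'}\langle G_{\alpha\alpha'},\mathcal A[G_{\alpha\alpha'}]\rangle$, using the Hilbert–Schmidt inner product. This functional respects the operator order on Hilbert–Schmidt space. Expanding Eq. (S4) in Kraus operators gives

$$
Q(O)=\mathbb E[O^\dagger(\cdot)O],\qquad\mathbb E[\mathrm{id}]=Q(\mathbb 1)=\operatorname{Tr}\chi\le1.\tag{S5}
$$

The following is a form of the relation between collision entropy and pretty good recovery [17].

**Lemma S1.** *Let $A=A'A''$, and let $\Pi_{A'}[O]:=\pi_{A'}\otimes\operatorname{Tr}_{A'}O$ be the orthogonal projection onto the operators that act trivially on $A'$. Then $\mathbb E[\Pi_{A'}]\le f(A'|B)$.*

*Proof.* With $O_{ij}=|i\rangle\langle j|_{A'}\otimes\mathbb 1$, we have $\Pi_{A'}=|A'|^{-1}\sum_{ij}O_{ij}^\dagger(\cdot)O_{ij}$. It follows from Eq. (S5) that

$$
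\mathbb E[\Pi_{A'}]=\frac1{|A'|}\sum_{ij}Q(O_{ij})=\frac1{|A'|}\operatorname{Tr}\big[\chi_{A'B}\,\xi^{-1/2}\chi_{A'B}\,\xi^{-1/2}\big].\tag{S6}
$$

The operator $Y=\xi^{-1/2}\chi_{A'B}\xi^{-1/2}$ is feasible in Eq. (S1). ∎

## II. Work bounds for the spin states

Throughout this section, $P=N\rho$ for the state in Eq. (7), and $A_1,\dots,A_n$ are $N$-dimensional registers. For $T\subseteq\{1,\dots,n\}$, we write $A_T$ for the registers indexed by $T$.

### A. A common inequality for both tasks

**Lemma S2.** *Let $\chi_{A^nB}$ be a subnormalized state with associated map $\mathcal C$. Suppose that $R\ge d/4$ and $f(A_T|B)\le\lambda R^{-|T|}$ for every $T$. Then every operator $J_{S^nB}\ge0$ satisfies*

$$
\big(\operatorname{Tr}\big[J\,(\mathrm{id}\otimes\mathcal C)[P^{\otimes n}]\big]\big)^2\le\|J\|_\infty\,\|\operatorname{Tr}_{S^n}J\|_\infty\Big(\frac4d\Big)^{n(1-\tilde q)},\qquad\tilde q=\frac{\ln(2^n\lambda)}{n\ln R}.\tag{S7}
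$$

*For $n=1$, the last factor may be replaced by $4/d+\lambda/R$.*

*Proof.* By the Cauchy–Schwarz inequality, the left-hand side is at most

$$
\big\|\xi^{1/4}J\xi^{1/4}\big\|_2^2\;\big\|\xi^{-1/4}(\mathrm{id}\otimes\mathcal C)[P^{\otimes n}]\,\xi^{-1/4}\big\|_2^2.\tag{S8}
$$

The first factor obeys

$$
\operatorname{Tr}[\xi^{1/2}J\xi^{1/2}J]\le\|J\|_\infty\operatorname{Tr}[\xi J]\le\|J\|_\infty\|\operatorname{Tr}_{S^n}J\|_\infty.\tag{S9}
$$

For $\mathbf s\in\{1,\dots,d\}^n$, let $U_{\mathbf s}=\bigotimes_iU_{s_i}$. The second factor equals

$$
\frac1{d^{2n}}\sum_{\mathbf s,\mathbf s'}Q(U_{\mathbf s}U_{\mathbf s'}^\dagger)
=\frac1{d^{2n}}\sum_{\alpha,\alpha'}\sum_{\mathbf s,\mathbf s'}\big\langle U_{\mathbf s'}^\dagger G_{\alpha\alpha'}U_{\mathbf s'},\,U_{\mathbf s}^\dagger G_{\alpha\alpha'}U_{\mathbf s}\big\rangle
=\mathbb E\big[(\mathcal T^\dagger\mathcal T)^{\otimes n}\big].\tag{S10}
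$$

Here the first equality follows from Eq. (S5) and the second from Eq. (13).

The projections $\Pi_{A_i}$ commute; let $\nu:=\sum_i\Pi_{A_i}$. On each factor, Eq. (14) gives $0\le\mathcal T^\dagger\mathcal T\le\Pi_{A_i}+\frac4d(\mathrm{id}-\Pi_{A_i})$. Hence

$$
\mathbb E\big[(\mathcal T^\dagger\mathcal T)^{\otimes n}\big]\le\Big(\frac4d\Big)^n\,\mathbb E\big[(d/4)^\nu\big].\tag{S11}
$$

For $n=1$, the right-hand side is at most $4/d+\mathbb E[\Pi_{A_1}]\le4/d+\lambda/R$, as claimed. In general, expanding $R^\nu=\prod_i(\mathrm{id}+(R-1)\Pi_{A_i})$ and applying Lemma S1 yields

$$
\mathbb E[R^\nu]=\sum_T(R-1)^{|T|}\,\mathbb E[\Pi_{A_T}]\le2^n\lambda.\tag{S12}
$$

Set $\theta:=\ln(d/4)/\ln R\in(0,1]$. The spectral measure of $\nu$ under $\mathbb E$ has mass at most one, so Hölder's inequality gives

$$
\mathbb E\big[(d/4)^\nu\big]=\mathbb E\big[R^{\theta\nu}\big]\le(2^n\lambda)^\theta=(d/4)^{n\tilde q}.\tag{S13}
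$$

Combining Eqs. (S8)–(S13) proves the lemma. ∎

### B. Extractable work

*Proof of Eq. (8) and its single-copy variant.* Consider a scheme $(\mathcal E,\mathcal F)$ of width $K$ that extracts work $W$ with error $\varepsilon$. Define

$$
J_{S^nB}:=\langle0|_{S_0}\,\mathcal F^\dagger\big[|0\rangle\langle0|_{S_1}\big]\,|0\rangle_{S_0}.\tag{S14}
$$

Kelvin's principle says that $\operatorname{Tr}_{S_0S^n}\mathcal F^\dagger[|0\rangle\langle0|]=|S|^n(|S_0|/|S_1|)\mathbb 1_B$. Together with the error condition, this gives

$$
0\le J\le\mathbb 1,\qquad\operatorname{Tr}_{S^n}J\le|S|^ne^{-\beta W}\mathbb 1,\qquad\operatorname{Tr}\big[J\,(\mathrm{id}\otimes\mathcal E)[\rho^{\otimes n}]\big]\ge1-\varepsilon.\tag{S15}
$$

These three relations hold for any initial state.

Take $\mathcal C=\mathcal E/N^n$, so that $\chi$ is the normalized Choi state of $\mathcal E$. By Eq. (S3), Lemma S2 applies with $\lambda=K$ and $R=N$. It yields

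$$
(1-\varepsilon)^2\le d^ne^{-\beta W}(4/d)^{n(1-\tilde q)},\tag{S16}
$$

which rearranges to Eq. (8). For $n=1$, the last factor may be replaced by $4/d+K/N$. ∎

### C. Work of formation

*Proof of Eq. (9) and its single-copy variant.* Consider a scheme of width $K$ that consumes work $W$ and has error $\varepsilon$. Let $\tau_{M^nB}$ be the state prepared by the controller, and define the trace-nonincreasing map

$$
\mathcal F_0[\cdot]:=\langle0|_{S_1}\,\mathcal F\big[|0\rangle\langle0|_{S_0}\otimes(\cdot)_B\big]\,|0\rangle_{S_1}.\tag{S17}
$$

The operator $\mathbb 1_{S_0}-|0\rangle\langle0|$ is positive. Kelvin's principle therefore implies that $e^{\beta W}\pi_{S^n}\operatorname{Tr}[\cdot]-\mathcal F_0$ is completely positive. The Choi operator $J:=\sum_{ij}\mathcal F_0[|i\rangle\langle j|]\otimes|i\rangle\langle j|_B$ consequently satisfies

$$
0\le J\le e^{\beta W}d^{-n}\mathbb 1,\qquad\operatorname{Tr}_{S^n}J\le\mathbb 1.\tag{S18}
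$$

Define $\mathcal C[O]:=(\operatorname{Tr}_{M^n}[\tau O])^\top$. Its Choi operator is the full transpose $\chi=\tau^\top$, which is a state that is classical on $X$. Since $\mathcal F_0[O]=\operatorname{Tr}_B[JO^\top]$, we have

$$
\operatorname{Tr}\big[J\,(\mathrm{id}\otimes\mathcal C)[P^{\otimes n}]\big]=\operatorname{Tr}\big[P^{\otimes n}\mathcal F_0[\tau]\big]\ge1-\varepsilon.\tag{S19}
$$

The inequality holds because the ideal output passes the test $|0\rangle\langle0|_{S_1}\otimes P^{\otimes n}$ with certainty. Lemma S2, with $\lambda=K$ and $R=N$, now gives

$$
(1-\varepsilon)^2\le e^{\beta W}d^{-n}(4/d)^{n(1-\tilde q)}.\tag{S20}
$$

This is Eq. (9), and the single-copy variant follows as before. The proof of Theorem 2 is complete. ∎

**Remark S1 (Noisy links).** The width entered only through Eq. (S3). That inequality also holds whenever the partial transpose of $\chi$ has trace norm at most $K$. Indeed, local channels do not increase this norm, and the partial transpose of a maximally entangled state has operator norm $1/|A|$. Theorem 2 therefore extends to feedback through any channel $\mathcal L$ with $\|\top\circ\mathcal L\|_\diamond\le K$, the quantity of Ref. [18]. In particular, a link of any size whose Choi operator has a positive partial transpose counts as $K=1$.

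### D. Work consumed by the controller

*Proof of Theorem 4.* Let $\mathcal G$ be the controller's Gibbs-preserving channel, with initial battery $M_0$ and final battery $M_1$. Define the subnormalized state $\tau:=\langle0|_{M_1}\mathcal G[|0\rangle\langle0|_{M_0}]|0\rangle_{M_1}$. It follows from $|0\rangle\langle0|_{M_0}\le|M_0|\pi_{M_0}$ that

$$
\tau_{M^nB}\le e^{\beta W_{\rm mem}}\,\pi_{M^n}\otimes\gamma_B.\tag{S21}
$$

Transposing, taking partial traces, and applying Eq. (S2) gives $f(A_T|B)\le e^{\beta W_{\rm mem}}N^{-2|T|}$ for $\chi=\tau^\top$. Equations (S18) and (S19) remain valid with $W=W_{\rm sys}$, because the error includes both batteries. Lemma S2 with $\lambda=e^{\beta W_{\rm mem}}$ and $R=N^2$ proves the first claim. If $\beta W_{\rm sys}\le n\ln d+o(n)$, that claim forces $\tilde q\ge1-o(1)$, which is the second. ∎

## III. Locking almost all of the work

We bound the information that the link carries about each data bit by a singlet fraction. We then bound the sum of these fractions by the width.

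### A. Information about one bit

**Lemma S3.** *If $\xi\pm\Delta$ are states, then*

$$
\tfrac12D(\xi+\Delta\|\xi)+\tfrac12D(\xi-\Delta\|\xi)\le(\ln2)\operatorname{Tr}[\Delta\xi^{-1/2}\Delta\xi^{-1/2}].\tag{S22}
$$

*Proof.* We use Frenkel's formula in the form given by Hirche and Tomamichel [19]. For states $\rho$ and $\sigma$,

$$
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-v\sigma)_+}{v}+\frac{\operatorname{Tr}(\sigma-v\rho)_+}{v^2}\Big)dv.\tag{S23}
$$

For $a\in(0,1]$, let $\phi(a)$ be the left-hand side of Eq. (S22) with $\Delta$ replaced by $a\Delta$. Define $\kappa(u):=\operatorname{Tr}(\Delta-u\xi)_++\operatorname{Tr}(-\Delta-u\xi)_+$. This function is convex and vanishes for $u\ge1$. Substituting $v=1+au$ in the first term of Eq. (S23) and $v=1/(1-au)$ in the second gives

$$
\phi(a)=a^2\int_0^1\frac{\kappa(u)}{1-a^2u^2}\,du.\tag{S24}
$$

By convexity, $\kappa(u)/(1-u)$ is nonincreasing, whereas $1/(1-u^2)$ is increasing. Chebyshev's integral inequality for the probability measure $2(1-u)\,du$ therefore gives $\phi(1)\le2\ln2\int_0^1\kappa(u)\,du$.

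Let $\xi_i$ be the nonzero eigenvalues of $\xi$. Comparing Eq. (S24) with the second-order expansion of the relative entropy at $a=0$, in an eigenbasis of $\xi$, we obtain

$$
2\int_0^1\kappa(u)\,du=\sum_{ij}|\Delta_{ij}|^2\,\frac{\ln\xi_i-\ln\xi_j}{\xi_i-\xi_j}\le\sum_{ij}\frac{|\Delta_{ij}|^2}{\sqrt{\xi_i\xi_j}}.\tag{S25}
$$

Here the quotient means $1/\xi_i$ when $\xi_i=\xi_j$, and the inequality holds because the logarithmic mean dominates the geometric mean. ∎

**Lemma S4.** *Let $\chi_{AB}$ be a state with $|A|=D$ and $\chi_A=\pi_A$. Choose a key $k$ uniformly and independently, and let $b$ be the outcome of measuring $V_k^\top$ on $A$. Then*

$$
I(b;B|k)\le(\ln2)\big(\mu+f(A|B)\big).\tag{S26}
$$

*Proof.* Given $k$, the outcome is uniform and leaves $B$ in the state $\xi\pm\mathcal C[V_k]$. By Lemma S3 and Eq. (S5), $I(b;B|k)\le(\ln2)\,\mathbb E[\mathcal V]$, where $\mathcal V$ is the average of $V_k(\cdot)V_k$ over $k$.

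Write an operator $O$ in blocks $O_{00},O_{01},O_{10},O_{11}$. Averaging over $e$ in Eq. (15) cancels the off-diagonal blocks. With $\mathcal T_r$ the average of $U_w^\dagger(\cdot)U_w$, we thus have

$$
\langle O,\mathcal V[O]\rangle=2\operatorname{Re}\langle O_{11},\mathcal T_r[O_{00}]\rangle
\le\frac2N\operatorname{Re}\big(\overline{\operatorname{Tr}O_{11}}\operatorname{Tr}O_{00}\big)+\mu\|O\|_2^2
\le\frac{|\operatorname{Tr}O|^2}{2N}+\mu\|O\|_2^2.\tag{S27}
$$

The first inequality follows by splitting each diagonal block into its scalar and traceless parts. Hence $\mathcal V\le\Pi_A+\mu\,\mathrm{id}$, and Lemma S1 completes the proof. ∎

### B. Singlet fraction and squashed entanglement

The squashed entanglement $E_{\rm sq}(A:B)$ is the infimum of $\frac12I(A;B|E)$ over all extensions. It is nonnegative, does not increase on average under local operations and classical communication, and is at least $\frac12[H(A)+H(B)]-H(AB)$ [20].

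**Lemma S5.** *For every state $\chi_{AB}$ with $|A|=D$ and every proper divisor $m$ of $D$,*

$$
f(A|B)\le\frac2m+\frac{E_{\rm sq}(A:B)+\ln2}{\ln(D/m)}.\tag{S28}
$$

*Proof.* Write $f=f(A|B)$; we may assume that $f>D^{-2}$. Apply an optimal channel on $B$ and twirl. The result is $a\Phi_D+(1-a)\pi\otimes\pi$, where $\Phi_D$ is maximally entangled and $1\ge a\ge f-D^{-2}\ge f-1/m$.

Each party now measures an $m$-dimensional tensor factor in the computational basis. When the outcomes agree, the unnormalized remaining state is $a\Phi_{D/m}+\frac{1-a}m\pi\otimes\pi$. Its marginals are proportional to the identity, and the entropy of a mixture of two states exceeds their average entropy by at most $\ln2$. The properties above therefore give

$$
E_{\rm sq}(A:B)\ge\Big(a-\frac{1-a}m\Big)\ln\frac Dm-\ln2\ge\Big(f-\frac2m\Big)\ln\frac Dm-\ln2,\tag{S29}
$$

which is Eq. (S28). ∎

### C. Proof of Theorem 5

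The lower bound is Proposition 1. For the upper bound, consider any extraction scheme for $n$ copies of the state in Eq. (16) with width

$$
K\le(2D^q)^{nt}.\tag{S30}
$$

This range also covers the quantum version. Its memory has dimension $2^{t/2}D^t$, and it is obtained from Eq. (16) at width $2^{t/2}$ per copy.

*Purification.* Let $A_{ij}$ be maximally entangled with the $j$th memory register of the $i$th copy, and write $A_i=A_{i1}\cdots A_{it}$. The system $S_i=(y,b)$ is generated by drawing $y$ uniformly and measuring $V_{y|\Gamma_j}^\top$ on each $A_{ij}$. These measurements commute with the controller's operation.

Let $B=XL$ be the link and $B_i:=BS_{<i}$. The seed of copy $i$ is independent of $B_i$, so the chain rule gives

$$
I(S^n;B)\le\sum_{i=1}^n\sum_{j=1}^tI(b_j;B_i\,y\,b_{<j}),\tag{S31}
$$

where $y$ and $b$ in the $i$th summand belong to copy $i$.

*Replacing earlier outcomes by short advice.* Fix $i$ and $j$, and split $y$ into the key $k=y|\Gamma_j$ and the remaining bits $z$. Lemma S4 does not apply directly, because the outcomes $b_{<j}$ depend on $k$. However, for $j'<j$, the sets $\Gamma_{j'}$ and $\Gamma_j$ share at most one point. Once $z$ is fixed, the observable measured on $A_{ij'}$ therefore takes at most two values as $k$ varies.

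By Jordan's lemma, two traceless Hermitian unitaries are simultaneously block diagonal, with $2\times2$ blocks $\sigma_z$ and $\cos\vartheta\,\sigma_z+\sin\vartheta\,\sigma_x$, where $\vartheta\in[0,\pi]$. Tracelessness allows any one-dimensional blocks to be paired into blocks with $\vartheta\in\{0,\pi\}$. Measure the block label, keep the qubit, and record only $\vartheta$, rounded to one of $g$ values with error at most $\pi/(2g)$. From this output, either observable can be simulated with trace-distance error at most $1/g$, also in the presence of other systems.

Draw $z$ and apply this operation to every $A_{ij'}$ with $j'<j$. Together with $z$, the outputs form an advice register $Z$ of dimension at most $2^\ell(2g)^t$. This bound does not depend on $D$. The state of $A_{ij}B_iZ$ is independent of $k$, and its marginal on $A_{ij}$ is maximally mixed.

From $k$ and $Z$, one can generate $(y,b_{<j})$ with total error at most $t/g$. Since $b_j$ is a bit, the Alicki–Fannes inequality [21] bounds the resulting change in mutual information by a quantity $\zeta(t/g)$. This quantity tends to zero with $t/g$ and is independent of all dimensions. Data processing and Lemma S4 now give

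$$
I(b_j;B_i\,y\,b_{<j})\le I(b_j;B_iZ|k)+\zeta(t/g)\le(\ln2)(\mu+f_{ij})+\zeta(t/g),\tag{S32}
$$

where $f_{ij}:=f(A_{ij}|B_iZ)$.

*Summing the singlet fractions.* The registers $A_{i,>j}$ and $A_{>i}$ were not used to form $B_iZ$, and the classical registers $X$ and $S_{<i}$ can be copied. Using all of them as an extension gives

$$
E_{\rm sq}(A_{ij}:B_iZ)\le\tfrac12I(A_{ij};L\,|\,XS_{<i}A_{i,>j}A_{>i})+\ln|Z|.\tag{S33}
$$

Here we removed $Z$ from the conditional mutual information at a cost of at most $2\ln|Z|$.

Define $u_i:=I(A_{\ge i};L|XS_{<i})$, so that $u_1\le2\ln K$ and $u_{n+1}=0$. Because $S_i$ is classical,

$$
u_{i+1}\le I(A_{>i}S_i;L|XS_{<i})\le I(A_{>i};L|XS_{<i})+\ln|S|.\tag{S34}
$$

By the chain rule, the mutual informations in Eq. (S33) sum over $j$ to

$$
I(A_i;L|XS_{<i}A_{>i})=u_i-I(A_{>i};L|XS_{<i})\le u_i-u_{i+1}+\ln|S|.\tag{S35}
$$

Their sum over both $i$ and $j$ is thus at most $2\ln K+n\ln|S|$. It follows from Lemma S5 and Eqs. (S30) and (S33) that

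$$
\frac1{nt}\sum_{i,j}f_{ij}\le\frac2m+\frac{q\ln D+\ln\!\big(4|S|\,2^\ell(2g)^t\big)}{\ln(D/m)}.\tag{S36}
$$

*Choice of parameters.* Recall that $t\mu\le\delta/4$. Choose $g$ such that $t\zeta(t/g)\le\delta/4$, and choose a power of two $m$ such that $2t/m\le\delta/4$. For every sufficiently large power of two $D$, the last fraction in Eq. (S36) is at most $q+\delta/(4t)$ for all $q\in[0,1]$. None of these choices depends on $n$ or on the scheme. Equations (S31), (S32), and (S36) give

$$
I(S^n;B)\le n(qt\ln2+\delta).\tag{S37}
$$

*From information to work.* Suppose that the scheme extracts work $W\ge0$ with error $\varepsilon$, and let $\omega_{S^nB}$ be the joint state of system and link. Its marginal on $S^n$ is maximally mixed. By Eq. (S15), the test $J$ accepts $\omega$ with probability at least $1-\varepsilon$, and it accepts $\pi_{S^n}\otimes\omega_B$ with probability at most $e^{-\beta W}$. Data processing for the relative entropy gives $I(S^n;B)\ge(1-\varepsilon)\beta W-\ln2$. Therefore

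$$
\beta W\le\frac{n(qt\ln2+\delta)+\ln2}{1-\varepsilon}.\tag{S38}
$$

Dividing by $n$, letting $n\to\infty$, and then letting $\varepsilon\to0$ proves Eq. (12). ∎
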